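# Optimal Convergence Rates for Distributed Resource Allocation under Dynamic Impersonation Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator can price $d$ shared resources by exchanging messages with $N$ agents whose costs are private. In the dynamic impersonation attack of Turan, Uribe, Wai and Alizadeh, the messages of every agent may be forged during a fraction $\alpha<1/2$ of the rounds. We determine the best convergence rate that any finite-precision protocol can achieve under this attack. When the fraction refers to the whole runtime $T$, geometric convergence is possible if and only if $\alpha<1/(N+1)$. Otherwise the minimax error is $\Theta(T^{-k/d})$ with $k=\lceil1/\alpha\rceil-2$. At the same threshold, the time needed for a small fixed accuracy changes from nearly linear to exponential in $d$. When the fraction refers to every window of $m$ rounds, the rate can be made independent of $m$ if and only if $\alpha<1/N$. Otherwise the optimal rate is asymptotically $\log m/(\alpha dm)$. The algorithms rely on list decoding. The lower bounds cover all randomized protocols, and a similar threshold remains under perfect authentication.

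## I. Introduction

Bandwidth in a data network, power on a distribution feeder and capacity at a charging station can all be shared by means of prices [2]. In each case the task is to minimize a sum of private costs subject to limits on total consumption. Primal-dual methods do this through a dialogue: a coordinator posts a price, the agents report their demands, and the price is corrected. After regularization, the dialogue converges geometrically [3].

An attacker who alters the reports can steer the price. Turan, Uribe, Wai and Alizadeh [1] introduced the *dynamic impersonation attack* to model this threat. No agent is permanently safe, and all agents may be attacked at once, but each is impersonated for only a fraction $\alpha<1/2$ of the time. They give a geometric convergence guarantee when this bound holds in every window of $m$ rounds. The guaranteed rate decays like $1/m^2$, and it says nothing when the attacker may spend its budget anywhere in the run.

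We ask how much of this loss is unavoidable, allowing the agents and the coordinator to use any protocol. The results are the following.

- **A threshold and exact exponents.** Suppose each uplink is compromised in a fraction $\alpha$ of the $T$ rounds. For fixed $N$, the minimax error is
$$
e^{-\Theta(T)}\ \text{ if }\alpha<\tfrac1{N+1},\qquad \Theta\big(T^{-(\lceil1/\alpha\rceil-2)/d}\big)\ \text{ if }\tfrac1{N+1}\le\alpha<\tfrac12 .
$$
A second transition occurs when $N$ is of order $\log T$, where $\lceil1/\alpha\rceil-2$ is replaced by $\lceil1/(2\alpha)\rceil-1$ (Theorem 1).
- **The cost of the window.** In the window model of [1], the dependence on $m$ can be removed exactly when $\alpha<1/N$. Otherwise we find the optimal rate with its leading constant (Theorem 2).
- **Dependence on the dimension.** Below $1/(N+1)$, accuracy $\varepsilon$ takes $O(d\log(d/\varepsilon))$ rounds. From that point on, a small fixed accuracy takes $2^{\Omega(d)}$ rounds (Theorem 3).

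**Related work:** Later work on resilient optimization treats Markovian corruption [4], Byzantine agents in decentralized resource allocation [5], [6], and error floors and acceleration in Byzantine learning [7], [8]. These models restrict the law of the attack or the number of faulty agents. Ours restricts only the time spent on each channel.

The closest results come from interactive coding [9]. Jain, Kalai and Lewko [10] and Hoza and Schulman [11] consider a separate error budget for each party or link. On a star, [11] finds the tolerable fraction $\Theta(1/N)$ for polynomial-query black-box compilers. Braverman and Efremenko [12] use list decoding to find the exact region where two parties can code at constant rate, and show that exponential overhead is needed outside it. Our results differ from [10], [11] in two ways:

- Our lower bounds make no black-box assumption, and they hold for a strongly convex optimization problem.
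- With the reliable downlink of [1], we obtain the exact threshold and the optimal performance beyond it.

Several tools are borrowed. Quantized gradient steps with a shrinking mesh are due to Tsitsiklis and Luo [13], and the coding of Lipschitz functions by increments is classical [14]. Brânzei and Nisan [15] prove an attack-free tradeoff between rounds and bits for crossing two monotone curves. Our weight argument comes from searching with lies [16], [17], and our entropy argument adapts pointer chasing and round elimination [18], [19]. Forging one half of a time segment with a resampled input appears in [11].

**Paper Organization:** Section II presents the problem and two attack-free procedures. Section III defines the attack. Section IV gives the algorithms, the lower bound and the optimal rates, and Section V tabulates them. All proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $[N]=\{1,\dots,N\}$, and $[\cdot]_+$ for the projection onto $\mathbb R^d_+$. Logarithms and entropies are in base 2.

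## II. Overview of Price-Based Resource Allocation

We study the regularized problem of [1] with capacity constraints $\frac1N\sum_i\theta_i\le c$:
$$
\max_{\lambda\in\mathbb R^d_+}\ \min_{\theta_i\in\mathcal C_i}\ \frac1N\sum_{i=1}^N\Big(f_i(\theta_i)+\frac\upsilon2\|\theta_i\|^2\Big)+\Big\langle\lambda,\frac1N\sum_{i=1}^N\theta_i-c\Big\rangle-\frac\upsilon2\|\lambda\|^2 .
$$

**Assumption 1.** Each $\mathcal C_i\subseteq[-R,R]^d$ is nonempty, compact and convex, and $f_i:\mathcal C_i\to\mathbb R$ is convex and lower semicontinuous. Only agent $i$ knows its *cost* $(f_i,\mathcal C_i)$. The numbers $\upsilon,R>0$ and the vector $c$ are public, and $\|c\|_\infty\le R/2$.

Put $F_i=f_i+\frac\upsilon2\|\cdot\|^2$ and
$$
h_i(\lambda)=\max_{\theta\in\mathcal C_i}\{-\langle\lambda,\theta\rangle-F_i(\theta)\}.
$$
The maximizer $D_i(\lambda)$ is the agent's *demand*. A proper closed convex function is $\upsilon$-strongly convex if and only if its conjugate has a $1/\upsilon$-Lipschitz gradient [20]. Hence $D_i=-\nabla h_i$ is $1/\upsilon$-Lipschitz. The optimal price $\lambda^\star$ minimizes
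$$
J(\lambda)=\frac1N\sum_ih_i(\lambda)+\langle c,\lambda\rangle+\frac\upsilon2\|\lambda\|^2
$$
over $\mathbb R^d_+$. Equivalently, it is the fixed point of
$$
\Gamma(\lambda)=\frac1\upsilon\big[\overline D(\lambda)-c\big]_+,\qquad \overline D=\frac1N\sum_iD_i .
$$
In particular, $\|\lambda^\star\|_\infty\le R_0:=\max\{R,2R/\upsilon\}$. The optimal allocations are $D_i(\lambda^\star)$, so a price error $\varepsilon$ gives allocation errors of at most $\varepsilon/\upsilon$.

**Running Example (Charging Station).** As in [1], five electric vehicles share one feeder. Here $N=5$ and $d=1$, and each demand is a nonincreasing curve known only to its vehicle.

We use two deterministic attack-free procedures. The first has many short exchanges. The second has a few long ones, in which each agent describes its demand on a grid around the current price.

**Lemma 1.** *There are $C>0$ and $q\in(0,1)$, depending only on $\upsilon,R$, and a protocol in which each agent sends at most $Cd$ bits per iteration, such that the price error after $j$ iterations is at most $C\sqrt d\,q^j$.*

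**Lemma 2.** *There is $C$, depending only on $d,\upsilon,R$, with the following property. For all integers $s,K\ge1$, some protocol with $K$ stages, in each of which all agents simultaneously send $s$ bits, has price error at most $C(Cs^{-1/d})^K$.*

Both lemmas are proved in Appendix A.

## III. Problem Formulation

A *protocol* runs for $T$ rounds. In each round, every agent sends a packet of $b$ bits to the coordinator. Some limit on precision is needed, since one real number could encode an entire cost function.

The downlink is a reliable broadcast, as in [1], and we do not limit its capacity. We may therefore assume that the coordinator echoes everything it receives. A packet is an arbitrary function of the sender's cost, the packets received so far by the coordinator, and random coins. After round $T$ the coordinator outputs a price $\widehat\lambda$.

Let $\mathcal A_i\subseteq[T]$ be the set of rounds in which uplink $i$ is compromised. In those rounds the attacker chooses the delivered packet. The attacker knows the costs and the coins. A round is *clean* if it lies in no $\mathcal A_i$.

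**Assumption 2.** Let $\alpha\in(0,1/2)$ and $B=\lceil\alpha m\rceil$. Each $\mathcal A_i$ contains at most $B$ of any $m$ consecutive integers.

The minimax error is
$$
\mathcal E(T,m)=\inf_{\text{protocols}}\ \sup_{\text{costs, attacks}}\ \mathbb E\,\|\widehat\lambda-\lambda^\star\| .
$$

### A. Attack Scenarios

1. Under a *runtime budget*, $m=T$. Only the total number of forged packets on each uplink is limited.
2. Under a *window budget*, $m$ is fixed while $T$ grows. The optimal geometric rate is described by
$$
\rho^-(m)=\liminf_{T\to\infty}\frac{-\log\mathcal E(T,m)}T,\qquad \rho^+(m)=\limsup_{T\to\infty}\frac{-\log\mathcal E(T,m)}T .
$$

### B. Limitations of Filtering and Repetition

Algorithm 3 of [1] filters the last $m$ real-valued reports of each agent. Its analysis requires a step size $O(1/m)$ and spreads each contraction over $2m-1$ rounds, which gives a rate $O(1/m^2)$.

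Repeating each packet of Lemma 1 for $2B+1$ rounds gives a rate of order $1/m$. Under a runtime budget, however, repetition delivers fewer than $1/(2\alpha)$ packets per agent, no matter how large $T$ is.

## IV. Resilient Algorithms and Their Optimality

### A. Attacks below the Threshold

Consider a deterministic attack-free protocol in which the agents send $\ell$ bits in total, one at a time. It is a binary tree of depth $\ell$. Each internal node belongs to an agent, whose input selects one of its children. Following these choices leads to the *true leaf*.

Agent $i$ *accepts* a node $v$ if the path to $v$ follows the choice of $i$ at every proper ancestor of $v$ that belongs to $i$. A node lies on the true path exactly when all agents accept it.

Let the leaves have positive weights with total $W$, and let $\eta\in(0,1)$. We define a *separator* as follows. Visit the nodes from the leaves upward. Select a node if the unassigned leaves in its subtree weigh at least $\eta W/2$, and assign those leaves to it. Finally, select the root and assign any remaining leaves to it. The leaves assigned to a node form its *class*.

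**Algorithm 1 (Search and Confirm).** Give every leaf weight 1 and counter 0, and set $\mathcal L=\emptyset$. In each round:

1. All parties compute the separator $S$ of the current weights.
2. Each agent reports which nodes of $S\cup\mathcal L$ it accepts.
3. Let $v$ be a deepest node of $S$ accepted in all received packets, or the root if there is none. Ties are broken by a fixed rule.
4. If $v$ is internal, the weights in its class are doubled. If $v$ is a leaf, its counter increases by one, and $v$ joins $\mathcal L$ permanently when the counter reaches $\lceil\eta T\rceil$.

An *explanation* is a choice of inputs and of sets $\mathcal A_i$ obeying Assumption 2 that is consistent with the received packets. The coordinator outputs the true leaf of any explanation.

**Proposition 1.** *Let $2B<m$ and $b\ge3/\eta+1$. Algorithm 1 outputs the true leaf under every attack, provided that*
$$
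(1-3\eta)T>\ell+1+NB\lceil T/m\rceil+B. \tag{1}
$$

Appendix B contains the proof. For $m=T$, the attack costs $(N+1)B$ rounds. The attacker can use all $N$ budgets to delay the search, and one more budget accounts for the ambiguity between two candidates.

### B. Attacks above the Threshold

A stronger attacker may leave no clean round. We then simulate Lemma 2 using error-correcting codes. The following statement combines the standard Gilbert and Johnson bounds.

**Lemma 3.** *Let $\delta\in(0,1/2]$ and $L=\lceil2/\delta\rceil$. For every $\nu\ge1$ there are $2^\nu$ codewords, each made of $\nu$ symbols of $2L^2$ bits, such that any two agree in fewer than $\nu/L^2$ positions. Fewer than $L$ of them agree with any given word in at least $\delta\nu$ positions.*

Put $B'=\lceil\delta m\rceil$. A *short block* of $B+B'$ rounds determines a message up to a list, and a *long block* of $2B+B'$ rounds determines it uniquely. The next algorithm saves time by starting each stage before the previous one has been settled.

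**Algorithm 2 (Speculative Simulation).** Use $K-1$ short blocks followed by one long block. Let $\mathcal H_1$ contain only the empty history. In block $j$:

1. Agent $i$ forms a table containing its stage-$j$ message for every history in $\mathcal H_j$, and sends the codeword of this table.
2. In every packet, it also sends the positions of its tables $j-1$ and $j-2$ in their decoded lists, when these exist.
3. At the end of the block, all parties list the tables whose codewords agree with the word received from agent $i$ in at least $B'$ positions.
4. The set $\mathcal H_{j+1}$ consists of the histories obtained by following tables from the empty history. For stages up to $j-2$, use the tables identified by a majority of the first $2B+1$ copies of their positions. For stages $j-1$ and $j$, use any listed tables. Discard a choice if it leaves the domain of a table.

At the end, the last tables are decoded uniquely, and the coordinator follows the identified tables.

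**Proposition 2.** *Let $2B+B'\le m$ and $b\ge3L^2$. A deterministic protocol with $K$ stages and $s$ bits per agent per stage can be simulated without error*

*(i) in $K(2B+B')$ rounds if $s\le B$, using only long blocks;*

*(ii) in $K(B+B')+B$ rounds if $s\le BL^{-2N}$, using Algorithm 2.*

Lemma 3 and Proposition 2 are proved in Appendix C.

### C. A Lower Bound for All Protocols

We hide the price in nested cells. Different agents know which cell to enter at different scales, and the attacker always obstructs the agents whose information is needed next.

Form $n\le N$ disjoint *teams* of $\lfloor N/n\rfloor$ agents each. A *schedule* has levels $j=0,\dots,K$. Level $j$ has $g_j$ bit positions, where $g_j=g$ for $j<K$ and $g_K=1$. Each level is of one of two types:

- In a *jamming level*, one team owns all the positions. Its phase lasts $B$ rounds.
- In a *forking level*, the positions are owned by $g_j$ different teams. Its phase lasts $2B$ rounds.

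The phases follow one another from round 1, and consecutive levels must have no common owner. The attacker will compromise the owners' uplinks throughout a jamming phase. In a forking phase, it will compromise each owner's uplinks during one of the two halves. The schedule is *valid* if its phases cover $[T]$ and every such attack obeys Assumption 2.

Now take the tree in which a node $v$ of depth $j\le K$ has children $vu$, $u\in\{0,1\}^{g_j}$. Give each such node a label $X_v\in\{0,1\}^{g_j}$. The labels define a path from the root $v_0$ by $v_{j+1}=v_jX_{v_j}$. Let $Y_i$ collect the label bits, over all nodes, in the positions owned by team $i$.

**Lemma 4.** *There are $\kappa_1\in(0,1/4]$ and $r_0>0$, depending only on $\upsilon,R$, for which the following holds. Given a schedule, one can fix a point $x_v$ for each leaf, and assign costs satisfying Assumption 1 to each labeling, so that:*

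*(i) the members of team $i$ have a cost determined by $Y_i$, and all other agents have a fixed cost;*

*(ii) $\lambda^\star=x_{v_{K+1}}$;*

*(iii) the points of two sibling leaves are at least $r_0(\kappa_1/(2n))^{K+1}2^{-gK/d}$ apart.*

**Proposition 3.** *Let $\kappa=\min\{1,r_0\}\kappa_1/8$. If there is a valid schedule with $2^g\ge1536\,n^2NbB$, then*
$$
\mathcal E(T,m)\ge(\kappa/n)^{K+1}\,2^{-gK/d}. \tag{2}
$$
*Moreover, even in the absence of attacks, the minimax error is at least $\kappa\,2^{-NbT/d}$.*

These two statements are proved in Appendices D and E.

**Running Example (An Optimal Attack).** Let $\alpha=1/4$. Vehicle 1 knows which of $\Theta(T)$ cells contains the price. For each cell, vehicle 2 knows which of $\Theta(T)$ subcells to enter. For each subcell, vehicle 3 knows one final bit.

The attacker jams vehicle 1 for the first quarter of the run. Vehicle 2 can speak during this time, but it does not know which of its labels matters. It can learn this in the second quarter, when it is itself jammed. In the second half, the coordinator hears two versions of vehicle 3 for equally long. The final bit stays hidden, and the error is $\Omega(T^{-2})$.

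### D. Optimal Convergence Rates

Define the positive integers
$$
k=\lceil1/\alpha\rceil-2,\qquad k'=\lceil1/(2\alpha)\rceil-1 .
$$
In Theorems 1 and 2, the parameters $\alpha,\upsilon,R,d$ are fixed.

**Theorem 1 (Runtime Budget).** *There is $b_0$, depending only on $\alpha$, such that the following hold for every fixed $b\ge b_0$ as $T\to\infty$.*

*(a) If $\alpha<1/(N+1)$, then $\mathcal E(T,T)=e^{-\Theta(T)}$.*

*(b) If $\alpha\ge1/(N+1)$, then $\mathcal E(T,T)=\Theta(T^{-k/d})$ for fixed $N$, and $\mathcal E(T,T)=T^{-k/d+o(1)}$ for $N=o(\log T)$.*

*(c) If $2(k'+2)\log T\le N\le T^{o(1)}$, then $\mathcal E(T,T)=T^{-k'/d+o(1)}$. The upper bound $O(T^{-k'/d})$ holds uniformly over all $N$.*

**Theorem 2 (Window Budget).** *For every $\epsilon\in(0,1)$ there is $b_1$, depending only on $\alpha$ and $\epsilon$, such that the following hold for every fixed $b\ge b_1$ and all large $m$.*

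*(a) If $\alpha<1/N$, then $\rho^\pm(m)$ lie between two positive constants independent of $m$.*

*(b) If $\alpha\ge1/N$ and $N$ is fixed, then*
$$
(1-\epsilon)\frac{\log m}{\alpha dm}\le\rho^-(m)\le\rho^+(m)\le(1+\epsilon)\frac{\log m}{\alpha dm}.
$$

*(c) If $2(k'+2)\log m\le N\le m^{o(1)}$, the same inequalities hold with $2\alpha$ in place of $\alpha$.*

**Theorem 3 (Dimension).** *Consider a runtime budget and an accuracy $\varepsilon\in(0,1/2]$. There are $C_\alpha,\kappa_\alpha>0$, depending only on $\alpha,\upsilon,R$, such that:*

*(a) if $\alpha<1/(N+1)$ and $b\ge b_0$, then $\mathcal E(T,T)\le\varepsilon$ whenever $T\ge C_\alpha d\log(d/\varepsilon)$;*

*(b) if $\alpha\ge1/(N+1)$, then for every $b$, the bound $\mathcal E(T,T)\le\varepsilon$ requires $NbT\ge(\kappa_\alpha/\varepsilon)^{d/k}$.*

Authentication is the usual defense against impersonation. We model its ideal form by replacing every compromised packet with a recognizable erasure symbol. This gains exactly one stage.

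**Corollary 1.** *With ideal authentication, a runtime budget, and fixed $N$, $d$ and $b\ge b_0$, the minimax error is $e^{-\Theta(T)}$ if $\alpha<1/N$ and $\Theta(T^{-(k+1)/d})$ otherwise. Under a window budget, Theorem 2(b) is unchanged.*

Appendix F derives these four results.

### E. Remarks

- The threshold $1/(N+1)$ is also exact for general computation. Below it, Proposition 1 simulates every deterministic $\ell$-bit protocol in $O(\ell)$ rounds. At or above it, Theorem 3(b) shows that error-free simulation of the $\ell$-bit protocol of Lemma 1 needs $2^{\Omega(\ell)}$ rounds, for fixed $N,d,b$.
- The constant in the upper bound of Theorem 1(b) grows exponentially with $N$. When $k>k'$, part (c) shows that this is unavoidable.
- The bound (2) also applies to allocations, up to a factor $1/(4\upsilon)$, even if each agent computes its own allocation using its private cost. See the end of Appendix E.
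- We count uplink rounds and ignore computation. We do not determine the exponent inside the transition $N\asymp\log T$, or when $N$ grows polynomially with $T$. The matching upper bounds are proved for capacity constraints, whereas [1] also allows nonlinear coupling constraints.

## V. Numerical Illustration

The table evaluates Theorem 1 and Corollary 1. The last three columns give the exponent $a$ in the error $T^{-a/d}$.

| $\alpha$ | Largest $N$ with geometric convergence | Fixed $N>k$ | $\log T\ll N\le T^{o(1)}$ | Authenticated, fixed $N>k+1$ |
|---|---|---|---|---|
| $[1/3,1/2)$ | 1 | 1 | 1 | 2 |
| $[1/4,1/3)$ | 2 | 2 | 1 | 3 |
| $[1/5,1/4)$ | 3 | 3 | 2 | 4 |
| $[1/6,1/5)$ | 4 | 4 | 2 | 5 |
| $[1/7,1/6)$ | 5 | 5 | 3 | 6 |

The five vehicles of the running example can converge geometrically at $\alpha=0.16$. At $\alpha=0.17$ their optimal error is of order $T^{-4}$, and at $\alpha=0.34$ it is of order $T^{-1}$.

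## VI. Conclusion

We determined the optimal convergence rates of distributed resource allocation under dynamic impersonation, for runtime and window budgets. An honest majority of packets on every uplink suffices for convergence. Convergence at the attack-free order of speed requires the much smaller fractions $1/(N+1)$ and $1/N$, respectively. Beyond these thresholds, the attacker can limit every protocol to a bounded number of useful exchanges per window, and list decoding attains that number.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\gamma=1/(\upsilon+1/\upsilon)$. The function $J$ is $\upsilon$-strongly convex with a $1/\gamma$-Lipschitz gradient. Thus $\lambda\mapsto[\lambda-\gamma\nabla J(\lambda)]_+$ contracts by the factor $1-\gamma\upsilon$ and fixes $\lambda^\star$. Put
$$
q=1-\gamma\upsilon/2,\qquad \varepsilon_j=\sqrt d\,R_0q^j,\qquad \delta_j=\upsilon R_0q^j .
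$$
Start from $\lambda^{(0)}=0$ and $y_i^{(-1)}=0$. In iteration $j\ge0$, agent $i$ sends the integer vector $w$ nearest to $(D_i(\lambda^{(j)})-y_i^{(j-1)})/\delta_j$. All parties set $y_i^{(j)}=y_i^{(j-1)}+\delta_jw$ and
$$
\lambda^{(j+1)}=\Big[\lambda^{(j)}+\gamma\Big(\frac1N\sum_iy_i^{(j)}-c-\upsilon\lambda^{(j)}\Big)\Big]_+ .
$$
The gradient error is at most $\sqrt d\,\delta_j/2=\upsilon\varepsilon_j/2$. Since $(1-\gamma\upsilon)\varepsilon_j+\gamma\upsilon\varepsilon_j/2=\varepsilon_{j+1}$, induction gives $\|\lambda^{(j)}-\lambda^\star\|\le\varepsilon_j$.

For $j\ge1$,
$$
\|D_i(\lambda^{(j)})-y_i^{(j-1)}\|\le(2/\upsilon+\upsilon/2)\,\varepsilon_{j-1}=O(\sqrt d\,\delta_j).
$$
For $j=0$ the left side is at most $\sqrt dR=O(\sqrt d\,\delta_0)$. Hence $\|w\|_1=O(d)$. A signed unary code, padded to a fixed length $O(d)$, suffices. ∎

*Lemma 2.* We first show that every $\lambda\in\mathbb R^d$ satisfies
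$$
\|\lambda-\lambda^\star\|\le(2+\upsilon^{-2})\,\|\lambda-\Gamma(\lambda)\|. \tag{3}
$$
Write $p=\Gamma(\lambda)$ and $e=\overline D(\lambda)-\overline D(\lambda^\star)$. Convexity of the $h_i$ gives $\langle\lambda-\lambda^\star,e\rangle\le0$. Projections are firmly nonexpansive, so
$$
\|p-\lambda^\star\|^2\le\frac{\langle p-\lambda^\star,e\rangle}\upsilon\le\frac{\langle p-\lambda,e\rangle}\upsilon\le\frac{\|p-\lambda\|\,\|\lambda-\lambda^\star\|}{\upsilon^2}.
$$
Therefore $\|p-\lambda^\star\|\le\frac12\|\lambda-\lambda^\star\|+\frac1{2\upsilon^2}\|p-\lambda\|$, and the triangle inequality gives (3).

Fix an integer $M\ge1$. The protocol maintains public $z,r,y_1,\dots,y_N$ with
$$
\|\lambda^\star-z\|_\infty\le r,\qquad\|D_i(z)-y_i\|_\infty\le r .
$$
Initially $z=y_i=0$ and $r=R_0$.

In one stage, for each point $x$ of the grid $z+\frac rM\{-M,\dots,M\}^d$, agent $i$ sends the integer vector $w_i(x)$ nearest to $\frac Mr(D_i(x)-y_i)$. We have $\|w_i(z)\|_\infty\le M$, and values at neighboring grid points differ by at most $1+1/\upsilon$ in each coordinate. Sending $w_i(z)$ and the increments along a spanning tree takes at most $C_1M^d$ bits, where $C_1$ depends only on $d,\upsilon$.

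Let $y_i(x)=y_i+\frac rMw_i(x)$ and $\zeta=\sqrt d\,r/(2M)$. Replacing $D_i(x)$ by $y_i(x)$ changes the residual $\|x-\Gamma(x)\|$ by at most $\zeta/\upsilon$. Let $z'$ be a grid point minimizing this approximate residual.

The grid point nearest to $\lambda^\star$ has true residual at most $(1+\upsilon^{-2})\zeta$. So $z'$ has true residual at most $(1+1/\upsilon)^2\zeta$. By (3),
$$
\|z'-\lambda^\star\|\le Ar/M,\qquad A=\tfrac12\sqrt d\,(2+\upsilon^{-2})(1+1/\upsilon)^2\ge1 .
$$
The invariant thus holds for $z'$, $Ar/M$ and $y_i(z')$. After $K$ stages the error is at most $\sqrt dR_0(A/M)^K$. Take $M=\lfloor(s/C_1)^{1/d}\rfloor$. If $s<C_1$, output $0$ and enlarge $C$. ∎

Both protocols are extended arbitrarily to histories that cannot occur without an attack.

### B. Proof of Proposition 1

The classes are disjoint, and each class other than the root's weighs at least $\eta W/2$. Hence $|S|\le2/\eta+1$. At most one counter increases per round, so $|\mathcal L|\le1/\eta$. The reports therefore fit in $b$ bits.

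After a node has been visited, the unassigned weight in its subtree is less than $\eta W/2$. An internal node has two children, so its class weighs less than $\eta W$. The total weight thus grows by a factor of at most $1+\eta$ per round, starting from $2^\ell$. Consequently, no leaf is doubled more than $\ell+T\log(1+\eta)\le\ell+2\eta T$ times.

Fix an explanation with true leaf $\pi$. In a round that is clean for this explanation, $v$ is the deepest node of $S$ on the path to $\pi$. Its class contains $\pi$, so either the weight of $\pi$ doubles or its counter increases. Hence at most
$$
\Lambda=\ell+3\eta T+1
$$
clean rounds begin with $\pi\notin\mathcal L$.

Suppose two explanations have different true leaves $\pi,\pi'$, with attack sets $(\mathcal A_i)$ and $(\mathcal A'_i)$. The list $\mathcal L$ depends only on the received packets. Name the explanations so that $\pi'\in\mathcal L$ whenever $\pi\in\mathcal L$. Let $1,\dots,t$ be the rounds that begin with $\pi\notin\mathcal L$.

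Let agent $i$ own the node where the two paths split. It accepts $\pi$ in the first explanation and rejects it in the second. In every round after $t$, it therefore sends different packets in the two explanations, so that round lies in $\mathcal A_i\cup\mathcal A'_i$.

These two sets cannot cover $2B+1\le m$ consecutive rounds. Thus $T-t\le2B<m$, and $\mathcal A'_i$ contains at most $B$ rounds after $t$. Apart from these rounds and at most $\Lambda$ others, every round lies in $\mathcal A_1\cup\dots\cup\mathcal A_N$. This gives
$$
T\le\Lambda+NB\lceil T/m\rceil+B,
$$
contradicting (1). All explanations therefore have the same true leaf, and the actual execution is one of them. ∎

### C. Proofs of Lemma 3 and Proposition 2

*Lemma 3.* Let $Q=2^{2L^2}$ be the alphabet size. At most $2^\nu Q^{\nu-\nu/L^2}=2^{-\nu}Q^\nu$ words agree with a given word in at least $\nu/L^2$ positions. Greedy selection therefore yields $2^\nu$ codewords.

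If $L$ codewords each agreed with one word in at least $\delta\nu$ positions, inclusion-exclusion would give
$$
\nu\ge L\delta\nu-\binom L2\frac\nu{L^2}\ge\frac32\nu,
$$
which is impossible. ∎

*Proposition 2.* Every block has a length $\nu$ between $B$ and $m$. It can carry $B$ bits, and it suffers at most $B$ corruptions per uplink. Also $\nu/L^2\le\delta\nu\le B'$. In a long block, distinct codewords thus differ in more than $2B$ positions, and decoding is unique. This proves (i).

For (ii), we show by induction that $\mathcal H_j$ contains the true history and has at most $L^{2N}$ elements. Given this for block $j$, each table has at most $sL^{2N}\le B$ bits. Its codeword survives in at least $B'\ge\delta\nu$ positions. It therefore appears in the decoded list, which has fewer than $L$ entries. The agent knows this list from the echo. Two list positions take $2\lceil\log L\rceil\le L^2$ bits, so the packets fit.

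For $j<K$, the position of table $j$ is repeated through two blocks or through the final long block. In either case there are at least $2B+1$ consecutive copies, and the majority of the first $2B+1\le m$ is correct.

At the end of block $j$, all tables up to $j-2$ are therefore known. There are at most $L^{2N}$ choices for the remaining two tables of the $N$ agents. Each choice gives at most one history, and the correct choice gives the true history. This completes the induction.

After block $K$, all tables up to $K-1$ are known, and the last tables are decoded uniquely as in (i). The total length is $(K-1)(B+B')+2B+B'=K(B+B')+B$. ∎

### D. Proof of Lemma 4

*Base cost.* Put
$$
\theta^\circ=c+\tfrac R4\mathbf 1,\quad\lambda^\circ=\tfrac R{4\upsilon}\mathbf 1,\quad r_0=\min\{\tfrac{\upsilon R}2,\tfrac R{4\upsilon}\},\quad\beta=\upsilon+\tfrac1{2\upsilon}.
$$
On $[-R,R]^d$, let $F^\circ(\theta)=\upsilon\|\theta-\theta^\circ\|^2-\langle\lambda^\circ,\theta\rangle$, and let $h^\circ$ be the associated function from Section II. Agents outside the teams have $F_i=F^\circ$.

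The open ball $\mathcal B$ with center $\lambda^\circ$ and radius $r_0$ lies in $\mathbb R^d_+$. On $\mathcal B$, the box constraint is inactive, and
$$
\nabla h^\circ(\lambda)=-\theta^\circ+\frac{\lambda-\lambda^\circ}{2\upsilon}. \tag{4}
$$

*Displacements.* For each level we choose vectors $a_j(u)$, $u\in\{0,1\}^{g_j}$, at mutual distances at least $2^{-g_j/d}$. Each will be a sum of one contribution per owner. A contribution has norm at most 1 and depends only on that owner's bits.

At a jamming level, take a maximal $2^{-g_j/d}$-separated subset of the unit ball. The balls of that radius around its points cover the unit ball, so it has at least $2^{g_j}$ points.

At a forking level, number the bits from $0$. Bit $u_s$ contributes $u_s2^{-\lfloor s/d\rfloor}$ to coordinate $1+(s\bmod d)$. By uniqueness of binary expansions, the vectors of distinct labels differ in some coordinate by at least $2^{-\lfloor(g_j-1)/d\rfloor}\ge2^{-g_j/d}$.

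*Nested balls.* Let $\xi=\kappa_1/n$, with $\kappa_1\le1/4$ chosen below. Set $x_{v_0}=\lambda^\circ$. For $v$ of depth $j$, set
$$
x_{vu}=x_v+\xi r_ja_j(u),\qquad r_{j+1}=\tfrac12\,\xi\,2^{-g_j/d}\,r_j .
$$
Let $\mathcal B_v$ be the open ball with center $x_v$ and radius $r_j$. The balls of siblings are disjoint. Since $\xi\|a_j(u)\|\le1/4$ and $r_{j+1}\le r_j/8$, they lie within distance $r_j/2$ of their parent's center. It follows that the shells $\{r_j/2<\|\lambda-x_v\|<r_j\}$ are pairwise disjoint over the whole tree.

Sibling leaves are at distance at least $\xi r_K2^{-1/d}\ge\xi r_K/2$. This is (iii).

*Costs.* Fix a smooth function $\chi$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[3/4,\infty)$. For $v$ of depth $j\le K$ and $a\in\mathbb R^d$, define
$$
\varphi_{v,a}(\lambda)=\xi r_j\,\chi\big(\|\lambda-x_v\|^2/r_j^2\big)\,\langle a,\lambda-x_v\rangle .
$$
This function is linear in $a$ and has compact support in $\mathcal B_v$. Its gradient equals $\xi r_ja$ within distance $r_j/2$ of $x_v$. Its Hessian vanishes outside the shell of $v$ and has operator norm at most $C_\chi\xi\|a\|$, for an absolute constant $C_\chi$.

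Let $a_{i,v}$ be the contribution of team $i$ to $a_j(X_v)$, taken as zero if the team is not an owner. Give each member of team $i$ the function
$$
h_i=h^\circ-\frac{N\beta}{\lfloor N/n\rfloor}\sum_v\varphi_{v,a_{i,v}} .
$$
The shells are disjoint and $N/\lfloor N/n\rfloor\le2n$. So the Hessian of the perturbation has norm at most $2\beta C_\chi\kappa_1$. Choose $\kappa_1$ to make this at most $1/(4\upsilon)$.

By (4), the Hessian of $h_i$ on $\mathcal B$ lies between $I/(4\upsilon)$ and $3I/(4\upsilon)$. Outside a compact subset of $\mathcal B$, we have $h_i=h^\circ$. Hence $h_i$ is convex and has a $1/\upsilon$-Lipschitz gradient.

The function $F_i(\theta)=\sup_\lambda\{-\langle\lambda,\theta\rangle-h_i(\lambda)\}$ is therefore closed and $\upsilon$-strongly convex. It is finite exactly on $[-R,R]^d$, because $h_i-h^\circ$ is bounded. Thus $f_i=F_i-\frac\upsilon2\|\cdot\|^2$ satisfies Assumption 1, and by biconjugation it produces $h_i$. This proves (i).

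*The optimal price.* By (4), on $\mathcal B$,
$$
\nabla J(\lambda)=\beta\Big(\lambda-\lambda^\circ-\sum_{j=0}^K\ \sum_{v\text{ of depth }j}\nabla\varphi_{v,a_j(X_v)}(\lambda)\Big).
$$
At $\lambda=x_{v_{K+1}}$, only the nodes $v_0,\dots,v_K$ contribute. Their gradients sum to $\sum_j\xi r_ja_j(X_{v_j})=\lambda-\lambda^\circ$. So $\nabla J$ vanishes at this point of $\mathbb R^d_+$, which proves (ii). ∎

### E. Proof of Proposition 3

Draw all label bits independently and uniformly, and use the costs of Lemma 4. We bound the expected error for each fixed value of the protocol's coins. Averaging over the coins and then choosing the worst labeling gives the result. If the phases extend beyond $T$, we append idle rounds.

*Entropy deficits.* For a random bit string $W$ of fixed length, let $\Delta(W)\ge0$ be its length minus its entropy. We use four standard facts.

- (D1) $\sum_r\Delta(W_r)\le\Delta(W_1,W_2,\dots)$, with equality for independent strings.
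- (D2) $\Delta(U,W)=\Delta(U)+\mathbb E_u\,\Delta(W\mid U=u)$.
- (D3) If $Z$ takes at most $2^t$ values, then $\mathbb E_z\,\Delta(W\mid Z=z)\le\Delta(W)+t$.
- (D4) If $\Delta(U)\le1/32$, then $U$ is within total variation distance $1/8$ of uniform, by Pinsker's inequality.

Let $Y_i[v]$ be the bits of team $i$ in the subtree rooted at $v$, including those in $X_v$. Let $H_j$ consist of $v_j$ and the packets received before phase $j$. Put $\tau=1/(32n)$. Call a value of $H_j$ *good* if, conditionally on it:

- the strings $Y_1,\dots,Y_n$ are independent;
- $\Delta(Y_i[v_j])\le1$ for every team;
- $\Delta(Y_i[v_j])\le\tau$ for every owner of level $j$.

The initial value $H_0$ is good. We define the attack phase by phase. After a value that is not good, the attacker may continue in any way that the schedule allows.

Condition on a value of $H_j$ for which $H_0,\dots,H_j$ are good; note that $H_j$ determines its predecessors. Write $v=v_j$ and $U=X_v$. The owners' parts of $U$ are independent, so (D1) gives $\Delta(U)\le n\tau=1/32$. By (D4), $U$ is within $1/8$ of uniform. In particular, each of its bits takes each value with probability at least $3/8$.

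*The attack.* In a jamming phase, the attacker delivers a fixed packet on all uplinks of the owner.

In a forking phase, let $U_i$ be the bit of $U$ held by owner $i$. The attacker sets $Y_i^{U_i}=Y_i$. It draws $Y_i^{1-U_i}$ afresh from the conditional law of $Y_i$ given the opposite value of that bit. The joint law then factorizes: $U_i$, $Y_i^0$ and $Y_i^1$ are independent, and $Y_i^\omega$ has the law of $Y_i$ given $U_i=\omega$.

For the first $B$ rounds, the coordinator receives the packets that the team would send with input $Y_i^0$. For the last $B$ rounds, it receives those for input $Y_i^1$. The packets in one of the two halves are genuine, so only the other half is compromised.

Call the following strings *sources*: $Y_i$ for each team that is not an owner, and $Y_i^0,Y_i^1$ for each owner in a forking phase. There are at most $2n$ sources, and they are independent.

Let $Z$ be the packets received during the phase. It is a function of the sources and takes at most $2^{2NbB}$ values. Each packet depends on at most one source and on earlier received packets. Hence $\{Z=z\}$ is an intersection of events, one for each source, and the sources remain independent given $Z=z$.

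Moreover, $U$ is independent of the sources and $Z$ jointly. In a jamming phase, the owner's entire string has this property.

*Preserving goodness.* Let $j<K$. We show that $H_{j+1}$ is good with probability at least $1/2$.

For a source $S$, let $W_S$ be its bits strictly below $v$. If $S$ belongs to a non-owner, then $\Delta(W_S)\le1$. If $S=Y_i^\omega$, then (D2) gives $\Delta(W_S)\le\frac83\tau\le1$.

Given $Z=z$, call $u\in\{0,1\}^g$ *exposed* if $\Delta(S[vu]\mid Z=z)>\tau$ for some source $S$. By (D1), at most $\tau^{-1}\sum_S\Delta(W_S\mid Z=z)$ values are exposed. By (D3), the expected number of exposed values is at most
$$
\frac{2n(1+2NbB)}\tau\le192\,n^2NbB\le\frac{2^g}8 .
$$
Since $U$ is independent of $Z$ and within $1/8$ of uniform, it is exposed with probability at most $1/4$.

In a jamming phase with owner $o$, (D1) and (D2) also give
$$
\mathbb E_u\,\Delta(Y_o[vu]\mid U=u)\le\tau .
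$$
This deficit therefore exceeds 1 with probability at most $1/32$.

With probability at least $1/2$, neither event occurs. Fix such an outcome $(Z,U)=(z,u)$, which is a value of $H_{j+1}$. Conditionally on it, the teams' strings are independent, with the following laws:

- A non-owner has the law of its source given $Z=z$.
- A forking owner has the law of $Y_i^{u_i}$ given $Z=z$.
- A jamming owner has the law of $Y_o$ given $U=u$.

On the subtree of $vu$, the deficit is at most $\tau$ in the first two cases and at most 1 in the third. The jamming owner does not own level $j+1$. Hence $H_{j+1}$ is good.

*The last phase.* With probability at least $2^{-K}$, all of $H_0,\dots,H_K$ are good. Given such an $H_K$, the output is a function of the last phase's packets $Z$. The single bit $U$ is independent of $Z$, takes each value with probability at least $3/8$, and selects which of two sibling leaves gives $\lambda^\star$.

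By the triangle inequality, the conditional expected error is at least $3/8$ of the distance between these leaves. Lemma 4(iii) gives
$$
\mathbb E\|\widehat\lambda-\lambda^\star\|\ge\tfrac38\,2^{-K}r_0\Big(\frac{\kappa_1}{2n}\Big)^{K+1}2^{-gK/d}\ge\Big(\frac\kappa n\Big)^{K+1}2^{-gK/d}.
$$

*The attack-free bound.* Take $n=1$ in Appendix D and give every agent the function $h^\circ-\beta\varphi_{v_0,a}$ with $\|a\|\le1$. Then $\lambda^\star=\lambda^\circ+\kappa_1r_0a$. Draw $a$ uniformly from $2^{NbT+1}$ points at mutual distances at least $2^{-(NbT+1)/d}$.

With its coins fixed, the protocol has at most $2^{NbT}$ possible outputs. So with probability at least $1/2$, its error is at least half the separation between the possible prices. The expected error is at least $\frac18\kappa_1r_02^{-NbT/d}\ge\kappa2^{-NbT/d}$. ∎

For the remark on allocations, let $n\ge2$ and consider a team that does not own level $K$. Its string is a source in the last phase, so its members' outputs are independent of $U$. Its function $h_i$ has Hessian at least $I/(4\upsilon)$ on $\mathcal B$. Its demands at the two sibling leaves thus differ by at least $1/(4\upsilon)$ times their distance, and the same argument applies.

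### F. Proofs of Theorems 1–3 and Corollary 1

The definitions give
$$
(k+1)\alpha<1\le(k+2)\alpha,\qquad 2k'\alpha<1\le2(k'+1)\alpha .
$$
Also, $\alpha<1/(N+1)$ is equivalent to $N\le k$, and $\alpha<1/N$ is equivalent to $N\le k+1$. Put $\sigma=1-(k+1)\alpha>0$. In every schedule below, take $g=\lceil\log(1536\,n^2NbB)\rceil$.

*Part (a) of each theorem.* Use Proposition 1 with $\eta=\sigma/6$ and $\ell=\lfloor\sigma T/4\rfloor$.

If $m=T$ and $N\le k$, then $(N+1)B\le(1-\sigma)T+k+1$. So (1) and $2B<m$ hold once $T$ exceeds a constant depending on $\alpha$. For a window budget with $N\le k+1$ and $m$ large, we have $NB/m\le1-7\sigma/8$. So (1) holds once $T$ exceeds a constant multiple of $m$.

In both cases we can simulate $\lfloor\ell/(CNd)\rfloor$ iterations of Lemma 1. The resulting error is at most $C'\sqrt d\,2^{-T/(C'd)}$, where $C'$ depends only on $\alpha,\upsilon,R$. This proves Theorem 3(a). Together with the attack-free bound of Proposition 3, it proves Theorems 1(a) and 2(a).

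*Achievability in Theorem 1(b), (c).* Take
$$
\delta=\min\Big\{\frac\sigma{2(k+1)},\ \frac{1-2k'\alpha}{2k'}\Big\}.
$$
For large $T$, both $(k+1)(B+B')$ and $k'(2B+B')$ are at most $T$. For (b), combine Lemma 2 with Proposition 2(ii), using $K=k$ and $s=\lfloor BL^{-2N}\rfloor$. This $s$ is $\Theta(T)$ for fixed $N$ and $T^{1-o(1)}$ for $N=o(\log T)$. For (c), use Proposition 2(i) with $K=k'$ and $s=B$.

The packet sizes required so far depend only on $\alpha$, and their maximum defines $b_0$.

*Achievability in Theorem 2(b), (c).* Take $\delta=\min\{\epsilon\alpha/2,(1-2\alpha)/2\}$, so that $2B+B'\le m$ for large $m$. Proposition 2(ii) simulates $\lfloor(T-B)/(B+B')\rfloor$ stages with $s=\lfloor BL^{-2N}\rfloor$. For fixed $N$, Lemma 2 gives
$$
\rho^-(m)\ge\frac{d^{-1}\log s-\log C}{B+B'}=\frac{(1+o(1))\log m}{(\alpha+\delta)dm}.
$$
For any $N$, Proposition 2(i) gives the same bound with $2\alpha+\delta$ in place of $\alpha+\delta$. These imply the stated lower bounds on $\rho^-$.

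*Converse in Theorems 1(b) and 3(b).* Let $n=k+1\le N$ and $K=k$. Give each level its own team. Levels $0,\dots,k-1$ are jamming, and level $k$ is forking. The phases last $(k+2)B\ge T$ rounds, and each uplink is compromised in at most $B$ of them. The schedule is therefore valid.

Since $2^g\le3072\,n^2NbT$, the bound (2) gives
$$
\mathcal E(T,T)\ge\kappa_\alpha(NbT)^{-k/d},\qquad\kappa_\alpha=(\kappa/n)^{k+1}(3072\,n^2)^{-k}.
$$
This holds for all $d,b,T$ and proves both converses.

*Converse in Theorem 2(b).* Let $n=k+2\le N$ teams own jamming levels in cyclic order, with $K=\lceil T/B\rceil-1$. Each team is compromised for $B$ rounds in every period of $nB\ge m$ rounds, so the schedule is valid. By (2),
$$
\rho^+(m)\le\frac{g/d+\log(n/\kappa)}B=\frac{(1+o(1))\log m}{\alpha dm}.
$$

*Converse in Theorems 1(c) and 2(c).* Let $n=\lfloor2(k'+2)\log m\rfloor\le N$. Since $N\le m^{o(1)}$, we have $g=(1+o(1))\log m$. For large $m$ we can thus form $k'+2$ disjoint groups of $g$ teams.

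Let the groups own forking levels in cyclic order, with $K=\lceil T/(2B)\rceil-1$. The last level uses just one team of its group. Two phases of the same group are separated by $2(k'+1)B\ge m$ rounds. Each window meets at most one of them, so the schedule is valid.

If $m=T$, then $K\le k'$, and (2) gives $\mathcal E(T,T)\ge T^{-k'/d-o(1)}$. For a window budget, (2) gives
$$
\rho^+(m)\le\frac{g/d+\log(n/\kappa)}{2B}=\frac{(1+o(1))\log m}{2\alpha dm}.
$$

*Corollary 1.* If $N\alpha<1$, at least $T-NB=\Omega(T)$ rounds are clean, and all parties can recognize them. Sending one bit of Lemma 1 per clean round gives error $e^{-\Omega(T)}$. The attack-free bound matches this.

Otherwise $N\ge k+2$. With the $\delta$ used for Theorem 1, a total of $k+1$ short blocks fit into $T$ rounds. In each block at least $B'\ge\nu/L^2$ packets per agent survive, and they determine the codeword. Lemma 2 gives error $O(T^{-(k+1)/d})$.

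For a schedule with only jamming levels, the proof of Proposition 3 applies with the erasure symbol as the fixed packet. Use $k+2$ such levels with distinct owners. Then $K=k+1$, and (2) gives the matching bound $\Omega(T^{-(k+1)/d})$.

Finally, the converse in Theorem 2(b) uses only jamming, and its algorithm can treat an erasure as an all-zero packet. That result is therefore unchanged. ∎
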